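\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}

\title{\LARGE\bf Nash Equilibrium Seeking in Smooth Strongly Monotone Games with $n$ Scalar Actions Takes $n\log\frac1\epsilon+n(n-1)\log\log\frac1\epsilon+O(1)$ Broadcast Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
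\maketitle

\begin{abstract}
We determine, up to an additive constant, how many bits a fixed number $n\ge2$ of agents must broadcast to find a Nash equilibrium (NE) to accuracy $\epsilon$. Actions are scalar and unconstrained, each cost is private and strongly convex in its owner's action, and the NE lies in a known cube. The game mapping is restricted strongly monotone and Lipschitz, and has a Lipschitz Jacobian. The answer is $n\log_2(1/\epsilon)+n(n-1)\log_2\log_2(1/\epsilon)+O(1)$, where the constant depends on $n$ and the parameters of the class. The first term is the cost of announcing a known NE. The second is the extra cost of finding it, and its coefficient is the number of ordered pairs of agents. The upper bound is attained by a preconditioned sign compression algorithm. The lower bound holds for all randomized protocols with a fixed positive success probability, even for weakly coupled quadratic games in which each agent needs only its own action. We also show that the second term has order $\log\log(1/\epsilon)$ on every strongly connected directed graph, for deterministic fixed-schedule protocols in which all agents learn the NE.
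\end{abstract}

\section{INTRODUCTION}
In a networked game each agent knows its own cost function, while the Nash equilibrium (NE) depends on all of them. The agents must therefore communicate. Consensus-based algorithms do so by exchanging real-valued estimates of the action profile \cite{ye,tatarenko}. On digital links these estimates have to be compressed.

Several works show that compression is compatible with linear convergence. Chen, Ma, Liang and Li \cite{zchen} used a quantizer with a shrinking range. Chen, Wu, Yi, Huang and Shi \cite{source}, whose paper is our starting point, proposed the C-DNES algorithm. It admits a general class of compressors, directed graphs and restricted strongly monotone games. In their experiments it saves an order of magnitude in transmitted bits, and a sign-based compressor performs best. Ren et al.\ \cite{ren} later reduced the message length to a logarithm of the dimension, and Balani et al.\ \cite{balani} combined compression with local updates. These results bound the cost of particular algorithms. They leave open how many bits the problem itself requires.

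For games with continuous actions, Nekouei et al.\ \cite{nekouei} derived lower bounds from the number of distinguishable equilibria. Much larger bounds hold for general finite games \cite{br}, which lack monotonicity. In distributed optimization and linear algebra, the line of work begun by Tsitsiklis and Luo \cite{tl} gives bounds that match up to multiplicative factors in several regimes \cite{ak,vww,ghadiri}. Lin et al.\ \cite{lin} obtained sharp contraction factors for one worker, within classes of gradient methods. Compressed second-order information is known to reduce the influence of the condition number \cite{alimisis,islamov}.

Counting equilibria only measures the cost of \emph{announcing} the answer, which is $n\log_2(1/\epsilon)+O(1)$ bits for $n$ scalar actions. This raises the question of whether \emph{finding} the answer costs more, and by how much. A related question is classical in economics. Saari and Simon \cite{saari} showed that universally convergent price dynamics need most of the Jacobian of the excess demand. Their model consists of differential equations with real-valued signals, so it does not constrain arbitrary encodings.

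We answer the question for smooth games, for fixed $n$ and $\epsilon\to0$. Our contributions are the following.
\begin{enumerate}
\item We prove that every randomized protocol with a fixed positive success probability needs
\[
n\log_2\tfrac1\epsilon+n(n-1)\log_2\log_2\tfrac1\epsilon-O(1)
\]
bits (Theorem~\ref{th:lower}). This is the main result. It holds already for quadratic games with condition number arbitrarily close to one, and it places no limit on interaction or local computation.
\item We match this bound up to an additive constant on a broadcast channel, for restricted strongly monotone games with a Lipschitz Jacobian (Theorem~\ref{th:upper}). Hence, if each agent broadcasts one bit per round, the optimal worst-case error after a prescribed number $k$ of rounds is $\Theta(k^{n-1}2^{-k})$.
\item We show that a deterministic protocol of length $O(\log(1/\epsilon))$ discloses at least $n(n-1)\log_2\log_2(1/\epsilon)-O(1)$ bits about a random quadratic game beyond its NE (Theorem~\ref{th:leak}).
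\item On every strongly connected directed graph, deterministic fixed-schedule protocols in which all agents learn the NE have optimal cost $n(n-1)\log_2(1/\epsilon)+\Theta(\log\log(1/\epsilon))$ (Theorem~\ref{th:graph}).
\end{enumerate}

The second term resembles the per-parameter redundancy of universal source coding \cite{rissanen}, although here the agents need not learn any parameter. The lower bound draws on three earlier ideas: Kushilevitz's connectivity obstruction to private computation \cite{kushilevitz}, averaging over directions as in projection theorems \cite{kaufman}, and C\'ordoba's second-moment estimate for overlapping slabs \cite{cordoba}. We combine them into a decay inequality for the probability that two games with the same NE produce the same transcript. To our knowledge, this inequality and the second term are new.

\textit{Notations:} Logarithms are to base $2$, and $d=n(n-1)$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf e_i$ for the $i$-th unit vector, and $\rho(\cdot)$ for the spectral radius. The functions $|\cdot|$ and $\sgn$ act entrywise, with $\sgn0=1$. For a set $Q\subset\mathbb R^n$, $|Q|$ is its volume and $\av{f}{Q}$ is the average of $f$ over $Q$. Entropy and mutual information are denoted by $\mathsf H$ and $\mathsf I$.

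\section{PRELIMINARIES AND PROBLEM STATEMENT}
\subsection{Network Model}
The agents are indexed by $\mathcal V=\{1,\ldots,n\}$, with $n\ge2$. A deterministic \emph{broadcast protocol} is a finite binary tree. Each internal node belongs to one agent, who selects a child by sending a bit that depends on the node and on its own cost function. The leaf $\Pi$ that is reached is the \emph{transcript}. Each agent then computes an output from $\Pi$ and its own cost. The \emph{length} of the protocol is the depth of the tree. A randomized protocol of length $B$ is a distribution over deterministic protocols of length at most $B$. All maps are assumed measurable.

This model covers finite-bit algorithms on any graph, since an agent can ignore bits that it is not meant to hear. A data-dependent decision to stay silent counts as a message.

We also consider a strongly connected directed graph $G=(\mathcal V,\mathcal E)$. An \emph{edge protocol} on $G$ is deterministic and uses a sequence of edges fixed in advance. Each use of an edge delivers one bit to its receiver only.

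\subsection{Compressors}
Our lower bounds allow every encoding. After its initialization, our algorithm uses only the scaled sign compressor $y\mapsto\frac r2\sgn y$. It differs from the norm-sign compressor of \cite{source} in that the scale $r$ is known to everyone and is not transmitted.
\begin{claim}\label{cl:sign}
If $|y|\le r$ and $|\tilde y-y|\le e$, then $|y-\frac r2\sgn\tilde y|\le\frac r2+e$.
\end{claim}
\begin{proof}
If $\sgn\tilde y=\sgn y$, the left side is at most $r/2$. Otherwise $|y|\le e$.
\end{proof}

\subsection{Problem Statement}
Agent $i$ chooses $x_i\in\mathbb R$ and has a private cost $J_i(x_i,x_{-i})$. The game mapping $\bF$ has components $F_i=\partial J_i/\partial x_i$. Fix publicly known constants $L>\mu>0$ and $L_H\ge0$, and put $\kappa=L/\mu$.

\begin{assumption}\label{as:1}
The mapping $\bF$ is continuously differentiable, and $\partial_iF_i\ge\mu$ for all $i$.
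\end{assumption}
\begin{assumption}\label{as:2}
There is a point $\bx^\star\in[-1,1]^n$ such that $\bF(\bx^\star)=\mathbf0$ and $\bF(\bx)^\top(\bx-\bx^\star)\ge\mu\|\bx-\bx^\star\|^2$ for all $\bx$.
\end{assumption}
\begin{assumption}\label{as:3}
The mapping $\bF$ is $L$-Lipschitz, and its Jacobian $D\bF$ is $L_H$-Lipschitz.
\end{assumption}

Under these assumptions $\bx^\star$ is the unique NE. Assumption~\ref{as:2} is restricted strong monotonicity together with a bound on the NE. That bound and the smoothness of $\bF$ are not assumed in \cite{source}.

\begin{definition}
A run of a protocol is \emph{$\epsilon$-accurate} if every agent $i$ outputs a number within $\epsilon$ of $x_i^\star$. For fixed $p_0\in(0,1]$, let $B(\epsilon)$ be the least length of a randomized broadcast protocol that is $\epsilon$-accurate with probability at least $p_0$ on every game satisfying Assumptions~\ref{as:1}--\ref{as:3}.
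\end{definition}

Our goal is to determine $B(\epsilon)$. Throughout, $\epsilon\le1/4$.

\section{NASH EQUILIBRIUM SEEKING WITH PRECONDITIONED SIGN COMPRESSION}
\subsection{The Interaction Matrix}
Define $\bM(\bx)$ by $M_{ij}(\bx)=\partial_jF_i(\bx)/\partial_iF_i(\bx)$, and let $\bM^\star=\bM(\bx^\star)$. Agent $i$ can evaluate row $i$ of $\bM(\bx)$. The diagonal entries equal one, so only $d$ entries are unknown.

Near the NE, the sign of $F_i(\bx)$ is a slightly perturbed sign of $[\bM^\star(\bx-\bx^\star)]_i$. Agents who share an estimate of $\bM^\star$ can therefore run $n$ bisections in parallel. Set
\[
K=2n^{3/2}\kappa^2\Big(1+\frac{L_H}{\mu}\Big),\quad s_0=\frac1{20K},\quad r_0=s_0^2 .
\]

\subsection{The Algorithm}
The initialization is quantized gradient play. Start from $\bx=\mathbf0$ and $R=\sqrt n$. While $R>r_0/\kappa$, each agent broadcasts a value $q_i$ within $\mu R/(4\sqrt n)$ of $F_i(\bx)$, and everyone sets
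\[
\bx\leftarrow\bx-\mu L^{-2}\mathbf q,\qquad R\leftarrow\big(1-1/(4\kappa^2)\big)R .
\]
Call the final point $\bx^0$. The agents then broadcast the off-diagonal entries of $\bM(\bx^0)$ to accuracy $s_0/2$. This gives a matrix $\bA^0$ with unit diagonal. The main loop is Algorithm~\ref{alg}, in which $\bx^k$, $\bA^k$, $r_k$ and $s_k$ are known to all agents.

\begin{algorithm}[ht]
\caption{Preconditioned Sign NE Seeking}\label{alg}
\textbf{Input:} $T=\lceil\log(1/\epsilon)\rceil$, $m=\lceil\log T\rceil$, $\bx^0$, $\bA^0$\\
\textbf{Output:} $\bx^T$
\begin{algorithmic}[1]
\For{$k=0,\ldots,T-1$}
\State Each agent $i$ broadcasts $\sigma_i=\sgn F_i(\bx^k)$
\State $\bx^{k+1}=\bx^k-\frac{r_k}2(\bA^k)^{-1}\boldsymbol\sigma$
\State $r_{k+1}=\frac{r_k}2(1+Kr_k+Ks_k)$
\If{$k$ is even and $k<2m$}
\State Each agent $i$ broadcasts, for all $j\ne i$,
\Statex \hspace{4em}$\sigma_{ij}=\sgn(M_{ij}(\bx^k)-A^k_{ij})$
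\State $A^{k+1}_{ij}=A^k_{ij}+\frac{s_k}2\sigma_{ij}$ for $j\ne i$, and $A^{k+1}_{ii}=1$
\State $s_{k+1}=\frac{s_k}2+Kr_k$
\Else
\State $\bA^{k+1}=\bA^k$, $s_{k+1}=s_k$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Line 6 compresses the difference from a shared reference point, as C-DNES does for the action estimates. Applying this device to second derivatives is an idea of \cite{islamov,alimisis}. The schedules $r_k$ and $s_k$ are chosen so that all the bisections together waste only a bounded number of bits.
\end{remark}

\section{CONVERGENCE AND COMPLEXITY ANALYSIS}
The analysis of Algorithm~\ref{alg} is short, and most of this section prepares the lower bound. We consider two random games with the same NE. At each scale, a protocol that localizes the NE separates the two games with a probability governed by the difference of their interaction matrices. After $T$ scales they share a transcript with probability $O(T^{-d})$. Each possible answer thus requires on the order of $T^d$ transcripts.

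The hard games are quadratic. Let $\gamma=\min\{\frac1{40n},\frac{L-\mu}{2n(L+\mu)}\}$. The \emph{input} of agent $i$ consists of $\ba_i=(a_{ij})_{j\ne i}\in[\gamma,2\gamma]^{n-1}$ and $b_i\in[-\frac23,\frac23]$. Its cost is
\begin{equation}\label{eq:hard}
J_i(\bx)=\tfrac{L+\mu}4(\bw_i^\top\bx-b_i)^2,\quad
\bw_i=\mathbf e_i-\sum_{j\ne i}a_{ij}\mathbf e_j .
\end{equation}
We identify this input with the hyperplane $\bw_i^\top\bx=b_i$. Let $\bW$ have rows $\bw_i^\top$. The row and column sums of $|\bW-\mathbf I|$ are at most $2n\gamma$. Hence these games are $\mu$-strongly monotone and satisfy Assumptions~\ref{as:1}--\ref{as:3}. Their NE is $\bz=\bW^{-1}\mathbf b$.

We use two distributions, in both of which the $\ba_i$ are independent and uniform.
\begin{itemize}
\item Under $\mathbb P$, the NE $\bz$ is uniform on $Q_0=[-\frac12,\frac12]^n$ and independent of $\bW$, and $\mathbf b=\bW\bz$.
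\item Under $\mathbb Q$, the vector $\mathbf b$ is uniform on $[-\frac13,\frac13]^n$ and independent of $\bW$.
\end{itemize}
Under $\mathbb Q$ the inputs are independent and $\bz\in Q_0$, so $d\mathbb Q/d\mathbb P\le3^n|\det\bW|\le6^n$.

In the lower bound, $T$ is a sufficiently large integer and $m=\lceil\log T\rceil$. The letters $c,C$ denote positive constants that depend only on $n$ and $\gamma$ and may change from line to line.

\subsection{Technical lemmas}
Fix a deterministic protocol. The inputs that reach a node $v$ form a product set $\prod_iR_i^v$. Under $\mathbb P$, the probability of reaching $v$ given $\bz$ is therefore
\[
P_v(\bz)=\prod_if_i^v(\bz),\quad f_i^v(\bz)=\Pr_{\ba_i}\big[(\ba_i,\bw_i^\top\bz)\in R_i^v\big].
\]
We first show that correct private outputs force the transcript to localize the whole NE.

\begin{lemma}\label{lm:public}
Suppose that the protocol is $2^{-T}$-accurate with $\mathbb Q$-probability at least $p_0$. Then each leaf $\ell$ can be assigned a set $Z_\ell\subset Q_0$ with $|Z_\ell|\le C2^{-nT}$ such that $\mathbb P(\bz\in Z_\Pi)\ge6^{-n}p_0^{2^n}$. If the protocol is $2^{-T}$-accurate on all inputs, the sets can be chosen so that this probability is one.
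\end{lemma}
\begin{proof}
Consider two accurate runs that reach the same leaf and differ only in the input of agent $j$. Their equilibria satisfy the same equations for $i\ne j$, so $\bz-\bz'=\beta\bW^{-1}\mathbf e_j$ for some $\beta$. An agent $i\ne j$ gives the same output in both runs, so $|z_i-z_i'|\le2^{1-T}$. The Neumann series gives $\gamma\le[\bW^{-1}]_{ij}$, and all entries of $\bW^{-1}$ lie in $[0,2]$. Thus $\|\bz-\bz'\|_\infty\le2^{2-T}/\gamma$.

Given $\Pi=\ell$, the inputs remain independent under $\mathbb Q$. Let $p_\ell$ be the conditional success probability, and draw two independent copies of each input. By $n$ applications of the Cauchy--Schwarz inequality, all $2^n$ combinations are accurate with probability at least $p_\ell^{2^n}$. In that event, changing one input at a time shows that the NE of the first copies is within $n2^{2-T}/\gamma$ of the NE of the second copies. Hence some cube of this radius contains the NE with conditional probability at least $p_\ell^{2^n}$. Let $Z_\ell$ be its intersection with $Q_0$. Jensen's inequality and $d\mathbb Q/d\mathbb P\le6^n$ give the first claim.

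If all runs are accurate, any two equilibria at the same leaf are this close, which gives the second claim.
\end{proof}

The following parameters are all polynomially small in $T$:
\[
\xi=T^{-4(d+2)},\quad\zeta=\gamma\xi^2,\quad\theta=\xi^{2d+2n+3},\quad\delta=T^{-C_1}.
\]
The integer $C_1$ is chosen in the proof of Lemma~\ref{lm:collision}. Partition $[\gamma,2\gamma]^{n-1}$ into cubic \emph{cells} of side $\zeta$. Each has probability $\omega=\xi^{2(n-1)}$. Define $f^v_{i,I}$ in the same way as $f_i^v$, but with $\ba_i$ uniform in the cell $I$. Then $f_i^v=\omega\sum_If^v_{i,I}$.

The sets $R_i^v$ are arbitrary, but averaging over a cell removes their fine structure.

\begin{lemma}\label{lm:smooth}
Divide an axis-parallel cube $Q\subset Q_0$ into $\delta^{-n}$ equal subcubes. Let $f=f^v_{i,I}$, and let $\bar f$ equal the average of $f$ on each subcube. Then $\av{|f-\bar f|}{Q}\le C\delta^{1/8}\zeta^{-1/4}$.
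\end{lemma}
\begin{proof}
See Appendix~\ref{ap:smooth}.
\end{proof}

Suppose from now on that the protocol has length at most $T^2$. Extend its tree by letting every agent finally broadcast all its parameters to accuracy $2^{-T}$. The extended tree has depth at most $2T^2$, and each of its leaves determines $\bz$ to within $C2^{-T}$.

For $0\le t\le t^\star=\lfloor T/(2\log(1/\delta))\rfloor$, divide $Q_0$ into \emph{level-$t$ cubes} of side $\delta^t\ge2^{-T/2}$. For such a cube $Q$, let $\mathcal H(Q)$ be the set of nodes $v$ with $\av{P_v}{\hat Q}\ge\theta$ for some cube $\hat Q\supseteq Q$ of level at most $t$. This set contains the root and is closed under taking ancestors. It contains no leaf of the extended tree, because $C2^{-nT/2}<\theta$.

The \emph{frontier} $\mathcal F(Q)$ consists of the nodes outside $\mathcal H(Q)$ whose parents lie in $\mathcal H(Q)$. Every path from the root to a leaf meets it exactly once. For each $\hat Q$ and each depth, at most $1/\theta$ nodes have average at least $\theta$. Consequently,
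\begin{equation}\label{eq:front}
\begin{gathered}
\#\mathcal H(Q),\ \#\mathcal F(Q)\le T^4/\theta,\qquad\sum_{v\in\mathcal F(Q)}P_v=1,\\
\av{P_v}{Q}<\theta\quad\text{for all }v\in\mathcal F(Q).
\end{gathered}
\end{equation}

Let $Q'\subset Q$ have level $t+1$, and let $v\in\mathcal F(Q)$. Since $\mathcal H(Q')\supseteq\mathcal H(Q)$, the frontier $\mathcal F(Q')$ lies at or below $\mathcal F(Q)$. On $Q'$ define
\begin{align*}
\alpha_{i,I}&=\av{f^v_{i,I}}{Q'},&\bar P&=\prod_i\av{f_i^v}{Q'},\\
\chi&=\sum_{i,I}|f^v_{i,I}-\alpha_{i,I}|,&\mathcal L&=P_v^2-\sum_{v'}P_{v'}^2 ,
\end{align*}
where $v'$ ranges over the nodes of $\mathcal F(Q')$ at or below $v$. The function $\mathcal L\ge0$ is the collision probability lost between the two frontiers. The next lemma is the central estimate.

\begin{lemma}\label{lm:loss}
Let $g(x)=x^2\min\{1,mx^{1/d}\}$. If $\av{\chi}{Q'}\le\theta$ and $\bar P\ge T^{-d-2}$, then $\av{\mathcal L}{Q'}\ge c\,g(\bar P)$.
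\end{lemma}
\begin{proof}
See Appendix~\ref{ap:loss}.
\end{proof}

\begin{lemma}\label{lm:collision}
Consider a deterministic protocol of length at most $T^2$. If its leaves are assigned sets $Z_\ell\subset Q_0$ with $|Z_\ell|\le C2^{-nT}$, then
\[
\sum_\ell\int_{Z_\ell}P_\ell(\bz)^2\,d\bz\le CT^{-d}.
\]
\end{lemma}
\begin{proof}
Define the nonincreasing sequence
\[
\Phi_t=\sum_{Q\text{ of level }t}\ \sum_{v\in\mathcal F(Q)}\int_QP_v^2\,d\bz\le1 .
\]
On $[0,1]$ the function $g$ is $3$-Lipschitz and at most $x^2$. Also $|P_v-\bar P|\le\chi$. Whether or not the hypotheses of Lemma~\ref{lm:loss} hold, we thus have
\begin{align*}
\av{\mathcal L}{Q'}&\ge c\big(g(\bar P)-T^{-d-2}\bar P-\av{\chi}{Q'}/\theta\big)\\
&\ge c\,\av{g(P_v)-T^{-d-2}P_v-5\chi/\theta}{Q'} .
\end{align*}
By Lemma~\ref{lm:smooth} and \eqref{eq:front}, the sum of $\chi/\theta$ over $v\in\mathcal F(Q)$ has average at most $CT^4\theta^{-2}\omega^{-1}\delta^{1/8}\zeta^{-1/4}$ on $Q$. Choose $C_1$ so that this is at most $T^{-d-2}$.

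The pairs $(v,\bz)$ with $P_v(\bz)<\Phi_t/2$ contribute at most $\Phi_t/2$ to $\Phi_t$. Summing over $v$ and $Q'$ and keeping the other pairs gives
\[
\Phi_t-\Phi_{t+1}\ge c\,\Phi_t\min\{1,m\Phi_t^{1/d}\}-CT^{-d-2}.
\]

We claim that $\Phi_{t^\star}\le CT^{-d}$. We may assume $\Phi_{t^\star}\ge T^{-d}$. Then the first term on the right is at least $cT^{-d-1}$ and absorbs the second. The numbers $Y_t=\Phi_t^{-1/d}\ge1$ therefore satisfy
\[
Y_{t+1}\ge Y_t+c\min\{Y_t,m\}.
\]
They exceed $m$ after $O(\log m)$ steps, and then grow by at least $cm$ per step. Since $t^\star\ge cT/m$, we get $Y_{t^\star}\ge cT$, as claimed.

Finally, let $Q$ have level $t^\star$. The original leaves outside $\mathcal H(Q)$ are disjoint events at or below the frontier. Their values $P_\ell^2$ thus sum to at most $\sum_{v\in\mathcal F(Q)}P_v^2$. The original leaves in $\mathcal H(Q)$ contribute at most $CT^4\theta^{-1}2^{-nT}\le T^{-d}|Q|$ to $\sum_\ell\int_{Z_\ell\cap Q}P_\ell^2$. Summing over $Q$ completes the proof.
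\end{proof}

\subsection{Main results}
\begin{theorem}\label{th:upper}
Under Assumptions~\ref{as:1}--\ref{as:3}, Algorithm~\ref{alg} gives every agent a point $\bx^T$ with $\|\bx^T-\bx^\star\|\le\epsilon$. Including the initialization, it broadcasts at most
\[
n\log\tfrac1\epsilon+n(n-1)\log\log\tfrac1\epsilon+O(n\kappa^2\log^2K+n^2\log K)
\]
bits, where the implied constant is absolute.
\end{theorem}
\begin{proof}
Assumption~\ref{as:2} implies $\|D\bF(\bx^\star)^{-1}\|\le1/\mu$. Hence $\bM^\star$ and its inverse have norm at most $\kappa$. Put $\by=\bM^\star(\bx-\bx^\star)$. If $\|\by\|_\infty\le r$, then $\|\bx-\bx^\star\|\le\kappa\sqrt n\,r$, and Assumptions~\ref{as:1} and~\ref{as:3} give
\begin{equation}\label{eq:taylor}
\Big|\frac{F_i(\bx)}{\partial_iF_i(\bx^\star)}-y_i\Big|\le\frac{Kr^2}2,\quad|M_{ij}(\bx)-M^\star_{ij}|\le Kr .
\end{equation}
If all entries of $|\bA-\bM^\star|$ are at most $s\le2s_0$, then $\|\bA-\bM^\star\|\le ns\le1/(2\kappa)$. So $\|\bA^{-1}\|\le2\kappa$, and every sign vector satisfies
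\begin{equation}\label{eq:prec}
\|(\bM^\star\bA^{-1}-\mathbf I)\boldsymbol\sigma\|_\infty\le Ks .
\end{equation}

\textit{1) Initialization:} An exact gradient step multiplies the distance to $\bx^\star$ by at most $\sqrt{1-\kappa^{-2}}\le1-1/(2\kappa^2)$. Quantization adds at most $R/(4\kappa^2)$. Thus $\|\bx-\bx^\star\|\le R$ and $|F_i(\bx)|\le LR$ throughout. There are $O(\kappa^2\log K)$ steps of $O(n\log K)$ bits each. Since $|M_{ij}|\le\kappa$, sending $\bA^0$ takes $O(n^2\log K)$ bits. By \eqref{eq:taylor} and $Kr_0\le s_0/2$, the bounds
\begin{equation}\label{eq:inv}
\|\bM^\star(\bx^k-\bx^\star)\|_\infty\le r_k,\qquad|A^k_{ij}-M^\star_{ij}|\le s_k
\end{equation}
hold at $k=0$.

\textit{2) The schedules:} Let $j_k=\min\{\lceil k/2\rceil,m\}$ be the number of matrix updates before step $k$. We show by induction that, for $k\le T$,
\[
r_k\le2r_02^{-k},\qquad s_k\le2s_02^{-j_k}.
\]
Assume this for all earlier indices. The update at step $2j$ increases $2^{j_k}s_k$ by $2^{j+1}Kr_{2j}\le4Kr_02^{-j}$. These increments sum to at most $8Kr_0\le s_0$, which gives the second bound. Next,
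\[
\sum_{l<k}(r_l+s_l)\le4r_0+2s_0(3+T2^{-m})\le12s_0 .
\]
Hence $2^kr_k\le r_0\exp(12Ks_0)\le2r_0$.

\textit{3) The main loop:} Claim~\ref{cl:sign}, \eqref{eq:taylor} and \eqref{eq:prec} show that every step preserves \eqref{eq:inv}. So $\|\bx^T-\bx^\star\|\le2\kappa\sqrt n\,r_02^{-T}\le\epsilon$. The loop sends at most $nT+dm$ bits.
\end{proof}

\begin{theorem}\label{th:lower}
Fix $n\ge2$, $\kappa>1$ and $p_0\in(0,1]$. A randomized broadcast protocol that is $\epsilon$-accurate with probability at least $p_0$ on each game \eqref{eq:hard} has length at least
\[
n\log\tfrac1\epsilon+n(n-1)\log\log\tfrac1\epsilon-C(n,\kappa,p_0).
\]
Consequently, for fixed $n,\mu,L,L_H$ and $p_0$,
\[
B(\epsilon)=n\log\tfrac1\epsilon+n(n-1)\log\log\tfrac1\epsilon+O(1).
\]
\end{theorem}
\begin{proof}
Let $T=\lfloor\log(1/\epsilon)\rfloor$ and let $B$ be the length. We may assume that $T$ is large and $B\le T^2$. By averaging, fix the random choices so that the success probability under $\mathbb Q$ is at least $p_0$. Lemma~\ref{lm:public}, the Cauchy--Schwarz inequality and Lemma~\ref{lm:collision} give
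\begin{align*}
\big(6^{-n}p_0^{2^n}\big)^2&\le\Big(\sum_\ell\int_{Z_\ell}P_\ell\Big)^2\\
&\le\Big(\sum_\ell|Z_\ell|\Big)\sum_\ell\int_{Z_\ell}P_\ell^2\le C\,2^{B-nT}\,T^{-d}.
\end{align*}
Taking logarithms proves the lower bound. Theorem~\ref{th:upper} gives the matching upper bound.
\end{proof}

\begin{corollary}
Under Assumptions~\ref{as:1}--\ref{as:3}, let each agent broadcast one bit in each of $k$ rounds, with $k$ known in advance. The optimal worst-case error of a deterministic protocol is $\Theta(k^{n-1}2^{-k})$ as $k\to\infty$.
\end{corollary}
\begin{proof}
Algorithm~\ref{alg} reaches accuracy $2^{-T}$ in $T+(n-1)\log T+O(1)$ rounds. By Theorem~\ref{th:lower} with length $nk$, this many rounds are necessary. Solving for $T$ gives $T=k-(n-1)\log k+O(1)$.
\end{proof}

The additional bits describe the private coefficients, in the following sense.

\begin{theorem}\label{th:leak}
Let a deterministic broadcast protocol of length at most $\lfloor\log(1/\epsilon)\rfloor^2$ be $\epsilon$-accurate on all games \eqref{eq:hard}. Then, under $\mathbb P$,
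\[
\mathsf I(\Pi;\bW\mid\bz)=\mathsf H(\Pi\mid\bz)\ge n(n-1)\log\log\tfrac1\epsilon-C .
\]
\end{theorem}
\begin{proof}
The equality holds because $\bW$ and $\bz$ determine $\Pi$. By Jensen's inequality, $\mathsf H(\Pi\mid\bz)\ge-\log\sum_\ell\int_{Q_0}P_\ell^2$. By the second part of Lemma~\ref{lm:public}, $P_\ell$ vanishes outside $Z_\ell$. Apply Lemma~\ref{lm:collision} with $T=\lfloor\log(1/\epsilon)\rfloor$.
\end{proof}

We now return to directed graphs. As in \cite{source}, every agent is asked to estimate the whole action profile.

\begin{theorem}\label{th:graph}
Let $G$ be strongly connected. Let $B_G(\epsilon)$ be the least length of an edge protocol after which every agent knows $\bx^\star$ to within $\epsilon$, for all games satisfying Assumptions~\ref{as:1}--\ref{as:3}. Then, with $d=n(n-1)$,
\begin{align*}
B_G(\epsilon)&\ge d\log\tfrac1\epsilon+d\log\log\tfrac1\epsilon-O(1),\\
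B_G(\epsilon)&\le d\log\tfrac1\epsilon+(n-1)d\log\log\tfrac1\epsilon+O(1).
\end{align*}
\end{theorem}
\begin{proof}
For the upper bound, forward each bit of Algorithm~\ref{alg} along a spanning tree directed away from its sender. This uses $n-1$ edges per bit.

For the lower bound, we may assume that the length is at most $\lfloor\log(1/\epsilon)\rfloor^2$. Work under $\mathbb P$, and let $V_i$ be the string received by agent $i$. Its length is at least
\[
\mathsf H(V_i\mid\ba_i,b_i)=\mathsf I(V_i;\bz\mid\ba_i,b_i)+\mathsf H(V_i\mid\ba_i,\bz).
\]
The map $\bz\mapsto(z_{-i},b_i)$ preserves volume and $|b_i|\le1$. So $z_{-i}$ has differential entropy at least $-1$ given $(\ba_i,b_i)$. Given $V_i$ as well, it has differential entropy at most $(n-1)\log(2\epsilon)$. The first term is therefore at least $(n-1)\log(1/\epsilon)-n$.

For the second term we use a standard property of independent inputs (cf.\ \cite{kru}). Let the $s$-th bit $\Pi_s$ go from $j$ to $i$. Given $\bz$ and the earlier bits $\Pi_{<s}$, this bit is a function of $\ba_j$, which is independent of $\ba_i$. Its term in the chain rule for $\mathsf H(V_i\mid\ba_i,\bz)$ is thus at least
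\[
\mathsf H(\Pi_s\mid\Pi_{<s},\ba_i,\bz)=\mathsf H(\Pi_s\mid\Pi_{<s},\bz).
\]
Hence $\sum_i\mathsf H(V_i\mid\ba_i,\bz)\ge\mathsf H(\Pi\mid\bz)$, and Theorem~\ref{th:leak} applies.
\end{proof}

\begin{remark}
The lower bounds apply to every class that contains the games \eqref{eq:hard}, including the class of \cite{source}. The upper bounds use the Lipschitz Jacobian. The additive constant in Theorem~\ref{th:lower} is not optimized and may grow quickly with $n$, so the theorem describes high accuracy for a fixed number of agents.
\end{remark}

\section{EXAMPLE}
A two-agent calculation illustrates the second term. It is not used in the proofs. Let $F_1=x_1-a_{12}x_2-b_1$ and $F_2=x_2-a_{21}x_1-b_2$. Suppose it is public that $|a_{12}|\le s_1$, $|a_{21}|\le s_2$ and $|x_i-x_i^\star|\le r_i$. By Claim~\ref{cl:sign}, one sign bit from each agent changes the radii to
\[
\begin{bmatrix}r_1^+\\r_2^+\end{bmatrix}=
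\begin{bmatrix}1/2&s_1\\s_2&1/2\end{bmatrix}
\begin{bmatrix}r_1\\r_2\end{bmatrix}.
\]
The spectral radius is $\frac12+\sqrt{s_1s_2}$, so $T$ steps waste on the order of $T\sqrt{s_1s_2}$ bits. Describing general coefficients to accuracies $s_1$ and $s_2$ costs about $\log(1/(s_1s_2))$ bits. The sum of the two costs is smallest when $s_1s_2$ has order $T^{-2}$, and it then equals $2\log T+O(1)$. Theorem~\ref{th:lower} shows that no other encoding improves on this balance by more than a constant.

\section{CONCLUSION AND FUTURE WORK}
For smooth restricted strongly monotone games with scalar actions, finding an NE on a broadcast channel costs $n(n-1)\log\log(1/\epsilon)+O(1)$ more bits than announcing it. Sign compression with a shared preconditioner attains this cost. On a general directed graph, Theorem~\ref{th:graph} leaves a factor of $n-1$ in the second coefficient. For actions of dimensions $d_1,\ldots,d_n$ we conjecture the broadcast coefficient $\sum_{i\ne j}d_id_j$. The case of nondifferentiable game mappings is not settled here.

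\section{APPENDIX}
\subsection{Proof of Lemma~\ref{lm:smooth}}\label{ap:smooth}
Translations and dilations preserve the normals of hyperplanes. We may therefore take $Q=[0,1]^n$ and write $f(\bz)=\mathbb E_{\ba}\,h_{\ba}(\bw^\top\bz)$. Here $\ba$ is uniform in $I$, $\bw$ is the corresponding normal, and $0\le h_{\ba}\le1$.

Let $h^0_{\ba}$ be the average of $h_{\ba}$ on consecutive intervals of length $\sqrt\delta$, and let $h^1_{\ba}=h_{\ba}-h^0_{\ba}$. Split $f=f^0+f^1$ accordingly.

The function $h^0_{\ba}(\bw^\top\bz)$ jumps on $O(\delta^{-1/2})$ hyperplanes that meet $Q$. Each of them meets a fraction $O(\delta)$ of the subcubes. So $f^0$ contributes $O(\sqrt\delta)$ to $\av{|f-\bar f|}{Q}$.

We have $|h^1_{\ba}|\le1$, and the integral of $h^1_{\ba}$ over any interval is at most $2\sqrt\delta$ in absolute value. Fix $j\ne i$ and two coefficient vectors $\ba,\ba'$. Along the direction $\mathbf e_j+a'_j\mathbf e_i$, the form $\bw'^\top\bz$ is constant, while $\bw^\top\bz$ changes at rate $a_j'-a_j$. Integrating first along the chords of $Q$ in this direction gives
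\begin{align*}
\Big|\int_Qh^1_{\ba}(\bw^\top\bz)\,h^1_{\ba'}(\bw'^\top\bz)\,d\bz\Big|
&\le C\min\Big\{1,\frac{\sqrt\delta}{|a_j-a_j'|}\Big\}\\
&\le C\delta^{1/4}|a_j-a_j'|^{-1/2}.
\end{align*}
Averaging over $\ba,\ba'\in I$ yields $\int_Q(f^1)^2\le C\delta^{1/4}\zeta^{-1/2}$. So $f^1$ contributes at most $C\delta^{1/8}\zeta^{-1/4}$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lm:loss}}\label{ap:loss}
Given $\bz$, draw two independent games with NE $\bz$. Then $\mathcal L(\bz)$ is the probability that both pass through $v$ and reach different nodes of $\mathcal F(Q')$. Let $\Lambda(\bz)$ be the same probability conditioned on the cells $I_1,\ldots,I_n$ of the first game and $I_1',\ldots,I_n'$ of the second. Thus $\mathcal L=\omega^{2n}\sum\Lambda$, where the sum is over all choices of cells.

For one such choice, let $\bW,\bW'$ be the matrices at the cell centers, and let $\mathbf N=\bW'\bW^{-1}$. Define
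\begin{gather*}
D_{ij}=N_{ij}/N_{ii}\ \ (j\ne i),\qquad D_{ii}=0,\\
u=\rho(|\mathbf D|),\qquad\alpha=\prod_i\alpha_{i,I_i}\alpha_{i,I_i'} .
\end{gather*}
By the choice of $\gamma$, the row and column sums of $|\bW^{-1}-\mathbf I|$ are at most $1/19$, and those of $|\mathbf N-\mathbf I|$ are at most $1/38$. In particular $u\le1/37$. The spectral radius of a nonnegative matrix is monotone in its entries, so $u\ge\sqrt{|D_{ij}D_{ji}|}$ for all $i\ne j$.

Call the choice \emph{admissible} if $\alpha\ge\xi$ and $|D_{ij}|\ge\xi$ for all $i\ne j$. We will prove that every admissible choice satisfies
\begin{equation}\label{eq:key}
\av{\Lambda}{Q'}\ge c\,\alpha\min\{1,mu\}.
\end{equation}

\textit{1) Inequality \eqref{eq:key} implies the lemma:}
Let $\bar f_i=\av{f_i^v}{Q'}$, so that $\bar f_i\ge\bar P\ge\xi^{1/4}$. Draw the $2n$ cells independently, giving the cell $I$ of agent $i$ probability $\omega\alpha_{i,I}/\bar f_i$. A choice then has probability $\omega^{2n}\alpha/\bar P^2$, and \eqref{eq:key} gives
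\begin{equation}\label{eq:mean}
\av{\mathcal L}{Q'}\ge c\bar P^2\,\mathbb E\big[\min\{1,mu\}\mathbf 1_{\rm admissible}\big].
\end{equation}
Also $\Pr(\alpha<\xi)\le\xi/\bar P^2\le\sqrt\xi$.

Condition on $I_1,\ldots,I_n$. The rows of $\mathbf D$ are then independent. The map from the center of $I_i'$ to $(N_{ij})_{j\ne i}$ is affine, and its linear part is, up to sign, a principal submatrix of $\bW^{-1}$. Distinct centers therefore have images at distance at least $\zeta/2$. Counting these images in a box shows that, for any numbers $\tau_j\ge\zeta$,
\begin{equation}\label{eq:count}
\Pr\big(|D_{ij}|\le\tau_j\text{ for all }j\ne i\big)\le\frac C{\bar f_i}\prod_{j\ne i}\tau_j .
\end{equation}
In particular $\Pr(|D_{ij}|\le\xi)\le C\xi^{3/4}$. So the choice is admissible with probability $1-o(1)$ as $T\to\infty$.

Let $\tau_{ij}$ be the least $\tau$ with $\Pr(|D_{ij}|>\tau)\le1/(2n)$. Then $\tau_{ij}\ge\xi$ and $\Pr(|D_{ij}|\ge\tau_{ij})\ge1/(2n)$. A union bound and \eqref{eq:count} give $\prod_{j\ne i}\tau_{ij}\ge c\bar f_i$. The product of all $d$ numbers $\tau_{ij}$ is thus at least $c\bar P$. Hence some pair satisfies $\sqrt{\tau_{ij}\tau_{ji}}\ge c\bar P^{1/d}$. Since rows $i$ and $j$ are independent, $u\ge c\bar P^{1/d}$ with probability at least $1/(4n^2)$. Inserting this in \eqref{eq:mean} proves the lemma.

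\textit{2) Boxes adapted to the two games:}
Fix an admissible choice, so that $u\ge\xi$. By the Perron--Frobenius theorem \cite{horn}, there is a positive vector $\Delta$ with $|\mathbf D|\Delta=u\Delta$ and $\max_i\Delta_i=1$. It satisfies $\Delta_j/\Delta_i\le u/\xi$, and hence $\Delta_i\ge\xi$.

Tile $\mathbb R^n$ by translates of $c_2s\bW^{-1}\operatorname{Diag}(\Delta)[0,1]^n$, where $s$ is the side of $Q'$. Choose $c_2=c_2(n)$ so small that the tiles contained in $Q'$ cover at least half of it. These tiles are the \emph{boxes} of generation $0$. Halving all edges gives the next generation. We use generations $0,\ldots,m-1$, so every box has volume at least $c(\xi/T)^n|Q'|\ge c\xi^{2n}|Q'|$.

Fix a box, and use affine coordinates $\by$ along its edges in which it becomes $[-3,3]^n$. In steps 2--4 all integrals are in these coordinates. The hypothesis $\av{\chi}{Q'}\le\theta$ gives
\begin{equation}\label{eq:err}
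\int_{[-3,3]^n}\chi\,d\by\le C\theta\xi^{-2n}=o(\alpha u).
\end{equation}
A hyperplane of agent $i$ with normal $\bw$ now has the equation $y_i+\phi^\top\by=\beta$, where $\phi_i=0$ and
\[
\phi_j=\frac{[\bw^\top\bW^{-1}]_j}{[\bw^\top\bW^{-1}]_i}\cdot\frac{\Delta_j}{\Delta_i}\quad(j\ne i).
\]
We call $\beta$ its \emph{intercept}.

Agent $i$ has a first \emph{family} of hyperplanes, with coefficients in $I_i$, and a second, with coefficients in $I_i'$. At the center of $I_i$ we have $\phi=0$, and at the center of $I_i'$ we have $\|\phi\|_1=u$. Within a cell, $\phi$ varies by $O(\zeta u/\xi)=o(u)$. Thus hyperplanes from the two families of one agent satisfy
\begin{equation}\label{eq:slopes}
\|\phi\|_1,\|\phi'\|_1\le2u,\qquad u/2\le\|\phi-\phi'\|_1\le2u .
\end{equation}

Index the $2n$ families by $p$, and write $\alpha_p$ for the corresponding $\alpha_{i,I}$. On each family, let $\nu$ be the product of the uniform probability on its cell and Lebesgue measure on $\beta$. For a subset $X$ of a family, let $f_X(\by)$ be the probability that the hyperplane through $\by$ with uniformly chosen coefficients lies in $X$. Then $\int f_X\,dy_i=\nu(X)$ for every fixed $y_{-i}$.

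Let $R_p$ be the part of family $p$ that is consistent with the node $v$. Then $\sum_p|f_{R_p}-\alpha_p|\le\chi$ on the box. Divide $[-2,2]$ into equal intervals $\mathcal J$ of length $\lambda\in[\frac u{16n},\frac u{8n}]$. Write $X[\mathcal J]$ for the part of $X$ with intercept in $\mathcal J$. We need three facts.

\textit{(a) For all $p$ and $\mathcal J$, $\nu(R_p[\mathcal J])\ge\alpha_p\lambda/3$.} Suppose that $y_i$ is in the middle half of $\mathcal J$ and $\|y_{-i}\|_\infty\le1/(128n)$. By \eqref{eq:slopes}, all hyperplanes of the family through $\by$ have intercept in $\mathcal J$. Integrating $f_{R_p}$ over this region gives $\nu(R_p[\mathcal J])\ge\alpha_p\lambda/2-C\int\chi$. Now use \eqref{eq:err} and $\alpha_p\ge\alpha$.

\textit{(b) If $X,X'$ belong to different agents $i,j$, then}
\[
\int_{[-3,3]^n}f_Xf_{X'}\le C\nu(X)\nu(X').
\]
Indeed, for fixed coefficients the map $(y_i,y_j)\mapsto(\beta,\beta')$ has determinant at least $1-4u^2$.

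\textit{(c) Let $X,X'$ lie in the two different families of agent $i$, with intercepts in equal or adjacent intervals.} Let $\beta_0$ be a common point of these intervals, and define the \emph{slab}
\[
U=\{\by:|y_i-\beta_0|\le3u,\ \|y_{-i}\|_\infty\le1\}.
\]
Then $\int_Uf_Xf_{X'}\ge c\,\nu(X)\nu(X')/u$.

To see this, fix the coefficients. By \eqref{eq:slopes}, some $j$ has $u/(2n)\le|\phi_j-\phi_j'|\le2u$. Fix the coordinates other than $y_i,y_j$ in $[-\frac1{16n},\frac1{16n}]$. The map $(y_i,y_j)\mapsto(\beta,\beta')$ has absolute determinant $|\phi_j-\phi_j'|\le2u$. Intercepts from the two intervals satisfy $|\beta-\beta'|\le u/(4n)$, so their preimage has $|y_j|\le3/4$ and lies in $U$. Changing variables and integrating over the remaining coordinates and the coefficients gives (c).

\textit{3) Some agent must split its hyperplanes:}
Call a hyperplane \emph{tracked} if $|\beta|\le2$. We walk down the extended tree from $v$. When agent $i$ speaks, we move to a child that retains at least half of the $\nu$-measure of the remaining tracked hyperplanes in its first family.

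At the current node, let $S_p\subset R_p$ be the hyperplanes still consistent with it. Let $H_p$ be the tracked part of $R_p\setminus S_p$. Stop at the first node where $\nu(H_p)>\eta\alpha_p$ for some $p$. The constant $\eta\le1/(2n)$ is fixed in step 4.

The walk stops at or before the frontier $\mathcal F(Q')$. Suppose instead that it reaches $v'\in\mathcal F(Q')$ with $\nu(H_p)\le\eta\alpha_p$ for all $p$. All hyperplanes through $[-1,1]^n$ are tracked. On this cube, with $p$ ranging over the $n$ first families,
\[
\omega^{-n}P_{v'}\ge\prod_pf_{S_p}\ge\Big(\prod_p\alpha_p\Big)\Big(1-\sum_p\frac{f_{H_p}}{\alpha_p}\Big)-\chi .
\]
The right side has average at least $\xi/3$ on $[-1,1]^n$. Hence $\av{P_{v'}}{Q'}\ge c\,\xi^{2d}\cdot\xi\cdot\xi^{2n}>\theta$, which contradicts \eqref{eq:front}.

Let $v^\star$ be the stopping node, and let $i$ be the agent who spoke last. Consider the pairs $(p,\mathcal J)$ in which $p$ is one of its two families. Call such a pair
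\begin{itemize}
\item \emph{full} if $\nu(S_p[\mathcal J])\ge\alpha_p\lambda/8$;
\item \emph{depleted} if $\nu(H_p[\mathcal J])\ge\eta\alpha_p\lambda/4$.
\end{itemize}
By (a), every pair has at least one of these properties. There are $4/\lambda$ intervals, so the stopping rule yields a depleted pair. Before the last step, the tracked survivors of the first family $p$ had measure at least $(4/3-\eta)\alpha_p\ge\alpha_p$. At least half of this remains, so there is also a full pair.

Join two pairs if their families differ and their intervals are equal or adjacent. This graph is connected. It has an edge with one end full and the other depleted. Otherwise every neighbor of a full pair would be full and not depleted, and by connectedness no pair would be depleted.

Take such an edge, with $(p,\mathcal J)$ full and $(p',\mathcal J')$ depleted. Put $S=S_p[\mathcal J]$ and $H=H_{p'}[\mathcal J']$, and let $U$ be the slab from (c).

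\textit{4) The two games are often separated on the slab:}
Let $q$ range over the $2n-2$ families of the other agents, and put $\alpha_*=\prod_q\alpha_q$. These families did not change in the last step, so $\nu(H_q)\le\eta\alpha_q$. Their hyperplanes through $U$ are tracked, because $1+6u\le2$.

Suppose that the two hyperplanes of agent $i$ lie in $S$ and $H$, and that all the others lie in the sets $S_q$. Then both games reach $v$, and exactly one reaches $v^\star$. They therefore reach different frontier nodes, so
\[
\Lambda\ge f_Sf_H\prod_qf_{S_q}.
\]
Replace $f_S$ by $\min\{f_S,\alpha_p\}\ge f_S-\chi$, and bound the product as in step 3. Since also $\Lambda\le\alpha+\chi$, we obtain on $U$
\[
\min\{\Lambda,\alpha\}\ge\alpha_*f_H\Big(f_S-\alpha_p\sum_q\frac{f_{H_q}}{\alpha_q}\Big)-3\chi .
\]
By (c) and (b),
\[
\int_Uf_Sf_H\ge c_3\alpha_p\nu(H),\quad\sum_q\int_U\frac{f_Hf_{H_q}}{\alpha_q}\le C_3\eta\,\nu(H),
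\]
where $c_3$ and $C_3$ depend only on $n$. Fix $\eta=\min\{\frac1{2n},\frac{c_3}{2C_3}\}$. Using $\nu(H)\ge\eta\alpha_{p'}\lambda/4$ and \eqref{eq:err}, we get $\int_U\min\{\Lambda,\alpha\}\ge c\alpha u$. The slab has volume $3\cdot2^nu$, so
\begin{equation}\label{eq:slab}
\av{\min\{\Lambda,\alpha\}}{U}\ge c\alpha .
\end{equation}

\textit{5) Summation over the generations:}
We return to the coordinates $\bz$. Each box contains a slab that satisfies \eqref{eq:slab} and occupies a fraction $3^{1-n}u$ of the box. Let $U_h$ be the union of the slabs of generation $h$. Then $cu|Q'|\le|U_h|\le u|Q'|$.

For $h<h'$, a slab of generation $h$ meets at most a fraction $C(u+2^{h-h'})$ of the generation-$h'$ boxes inside its own box. Therefore
\[
|U_h\cap U_{h'}|\le Cu(u+2^{h-h'})|Q'|.
\]
The function $\Psi=\sum_{h<m}\mathbf 1_{U_h}$ thus has $\av{\Psi^2}{Q'}\le C(mu+m^2u^2)$. By \eqref{eq:slab} and the Cauchy--Schwarz inequality,
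\begin{align*}
(c\alpha mu)^2&\le\av{\Psi\min\{\Lambda,\alpha\}}{Q'}^2\\
&\le C(mu+m^2u^2)\,\alpha\,\av{\Lambda}{Q'} .
\end{align*}
This proves \eqref{eq:key}. \hfill$\square$

\end{document}
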